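\documentclass[a4paper, 12pt]{article}
\usepackage{amsmath, amsthm, amssymb, mathrsfs}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\A}{\mathscr{A}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\dhat}{\hat d}
\newcommand{\unit}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}

\title{On a short proof of $\eps$-optimality for pursuit learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Pursuit learning is a method by which a learning automaton searches for the best of finitely many actions. Martin and Tilak showed that, for a suitable vanishing sequence of tuning parameters, the sampling probability of the best action converges to 1 in probability. This note gives a short, self-contained proof of their theorem. Earlier arguments show that the estimates eventually rank the best action first forever. Because the update is linear, it is enough to control the ranking at one iteration at a time, and a one-step inequality does this. The only probabilistic tools in the proof are conditioning on the previous iteration and Markov's inequality.
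\end{abstract}

\section{Introduction}
\label{S:intro}

A learning automaton repeatedly chooses among finitely many actions, receives a random reward or penalty, and tries to settle on the action that is rewarded most often. Estimator algorithms \citep{ts1985} do this by keeping a running estimate of each reward probability. In the \emph{pursuit learning algorithm}, taken here in the form of \citet{rs1996}, each iteration moves the sampling distribution a small step towards the action with the largest estimate.

The usual guarantee for such an algorithm is $\eps$-optimality: with high probability, the best action eventually gets nearly all of the sampling weight. \citet{mt2012} noticed that the classical proofs control the ranking of the estimates at each single iteration, but then use it at all late iterations simultaneously. Their main theorem establishes $\eps$-optimality for a vanishing sequence of tuning parameters, by way of a bound over the whole infinite time horizon.

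The goal of this note is a simpler proof of that theorem. It rests on two observations. First, the sampling distribution is an average of past leaders with \emph{non-random} weights, so after taking expectations only single-iteration error probabilities remain. Second, these error probabilities can be bounded without first showing that each action is played often, or that the estimates are consistent. Section~\ref{S:pl} describes the algorithm and the earlier proofs, and Section~\ref{S:analysis} contains the entire new proof. The same lines cover the endpoint of the parameter range, as well as small fixed tuning parameters; see Section~\ref{S:discuss}.

\section{Pursuit learning algorithm}
\label{S:pl}

\subsection{Notation and statement of the algorithm}
\label{SS:notation}

There are $r \geq 2$ actions $a_1,\ldots,a_r$, with reward probabilities $d_1,\ldots,d_r \in [0,1]$. As in \citet{mt2012}, the best action is unique and is labeled $a_1$, so that
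\[ \Delta = d_1 - \max_{i \geq 2} d_i > 0. \]
Write $\alpha(t)$ for the action played at iteration $t$, $X(t) \in \{0,1\}$ for its reward, and $\A_t$ for the $\sigma$-algebra of the history through iteration $t$. The sampling distribution $\pi(t)$, the counts $N_i(t)$, and the estimates $\dhat_i(t)$ evolve according to Algorithm~\ref{algo:pl}, where
\begin{equation}
\label{eq:model}
\prob\{\alpha(t) = a_i \mid \A_{t-1}\} = \pi_i(t-1), \qquad \E\{X(t) \mid \A_{t-1},\, \alpha(t) = a_i\} = d_i.
\end{equation}

\begin{algorithm}[ht]
\smallskip
\begin{enumerate}
\item Start from $\pi_i(0) = 1/r$ and $N_i(0) = 0$, and let $\dhat_i(0)$ be the success rate of $a_i$ in a fixed number of preliminary plays, $i=1,\ldots,r$.
\item For $t=1,2,\ldots$, do the following.
\begin{enumerate}
\item Draw $\alpha(t)$ from $\pi(t-1)$ and observe $X(t)$.
\item For the index $i$ with $\alpha(t) = a_i$, put
\[ N_i(t) = N_i(t-1)+1, \qquad \dhat_i(t) = \dhat_i(t-1) + \frac{X(t) - \dhat_i(t-1)}{N_i(t)}. \]
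Leave the other counts and estimates unchanged.
\item Let the leader $m(t)$ be an index maximizing $\dhat_i(t)$, with ties broken by any rule. With $\unit_j$ the $j$th unit vector, put
\[ \pi(t) = (1-\lambda_t)\,\pi(t-1) + \lambda_t \, \unit_{m(t)}. \]
\end{enumerate}
\end{enumerate}
\caption{\bf-- Pursuit Learning.}
\label{algo:pl}
\end{algorithm}

Multiplying the update in Step~2(b) by $N_i(t)$ shows that $N_i \dhat_i$ increases by $X(t)$ when $a_i$ is played at iteration $t$. The tuning parameters $\lambda_t \in (0,1)$ are non-random, and they enter our bounds through
\[ q_t = \prod_{s=1}^t (1-\lambda_s) \quad \text{and} \quad Q_t = \sum_{s=0}^{t-1} q_s, \qquad \text{where $q_0 = 1$}. \]
The sequence studied by \citet{mt2012}, following \citet{tmm2011}, is
\begin{equation}
\label{eq:lambda}
\lambda_t = 1-\theta^{1/t},
\end{equation}
with $\theta \in (e^{-1},1)$ fixed.

\subsection{Convergence and $\eps$-optimality}
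\label{SS:conv}

We use the notion of convergence in Theorem~1 of \citet{mt2012}.

\begin{definition}
\label{def:eps.opt}
Pursuit learning with tuning sequence $\{\lambda_t\}$ is $\eps$-optimal if every pair $\eps,\delta > 0$ admits a $T^\star$ such that
\begin{equation}
\label{eq:eps.opt}
\prob\{\pi_1(t) > 1-\eps\} > 1-\delta, \quad \forall \; t > T^\star.
\end{equation}
\end{definition}

Much of the literature instead holds $\lambda_t \equiv \lambda$ fixed, and asks for \eqref{eq:eps.opt} when $\lambda$ is small enough in terms of $\eps$ and $\delta$. We return to that version in Section~\ref{S:discuss}.

\subsection{Existing proofs of $\eps$-optimality}
\label{SS:oldproofs}

The earlier proofs of the theorem that we know of share the following plan.

\begin{description}
\item[\sc Step~1.] Show that every count $N_i(t)$ grows without bound.
\item[\sc Step~2.] Show that $\dhat_i(t)$ is near $d_i$ when the random count $N_i(t)$ is large.
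\item[\sc Step~3.] Show that, with high probability, $m(t)=1$ for \emph{all} $t$ beyond some $T$.
\item[\sc Step~4.] On that event, conclude that $\pi_1(t)$ increases to 1.
\end{description}

The gap found by \citet{mt2012} is in Step~3. To close it they take a union bound over $t \geq T$, condition on the count, apply Hoeffding's inequality, compare the moment generating function of the count with a binomial one, and prove that the resulting series converges. Two points in that argument, as it appears in the arXiv version, need further care. All $r$ estimates must be controlled, not only $\dhat_1(t)$. Also, the count depends on the rewards, so the rewards need not be independent given the count.

The shortest earlier route known to us goes through almost sure convergence, which, as \citet[Section~4]{mt2012} remark, can be deduced from \citet{tmm2011}. In the form familiar from reinforcement learning \citep[cf.][]{singh2000}, Step~1 is a conditional Borel--Cantelli lemma. One then represents the adaptively sampled rewards of each action as an independent sequence, and obtains Steps~2 and~3 from the strong law of large numbers. This is brief on the page, but the work is done by the quoted limit theorems, and no bound on $T^\star$ results. Separately, \citet{zhang2014} treat an absorbing variant of the algorithm by martingale methods and the theory of regular functions.

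The proof below uses no Borel--Cantelli lemma, law of large numbers, quoted concentration inequality, or martingale theorem, and every event in it involves finitely many iterations. Lemma~\ref{lem:average} removes the need for Steps~3 and~4, and Lemma~\ref{lem:leader} replaces Steps~1 and~2 by one computation.

The ingredients have precedents. The lower bound on $\pi_i(t)$ in Lemma~\ref{lem:average} goes back at least to \citet{rs1996}, and unrolling a linear recursion is routine in stochastic approximation. Lemma~\ref{lem:leader} uses the exponential method of \citet{chernoff1952}, whose adaptive form is standard for bandit problems \citep[e.g.,][]{gc2011, srr2019}. Inserting the lower bound on $\pi_i(t)$ into an exponential moment is the idea of Lemma~4 in \citet{mt2012}, where it is applied to the count alone. Our contribution is to apply it to the accumulated reward in excess of a threshold, and to observe that the resulting single-iteration bound already suffices.

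\section{A simplified analysis of pursuit learning}
\label{S:analysis}

\subsection{An averaging result}
\label{SS:average}

The two lemmas of this section hold for any non-random $\lambda_t \in (0,1)$.

\begin{lemma}
\label{lem:average}
For all $i$ and $t \geq 0$ we have $\pi_i(t) \geq q_t/r$. Moreover, for $0 \leq T < t$,
\[ \E\{1-\pi_1(t)\} \leq \frac{q_t}{q_T} + \max_{T < s \leq t} \prob\{m(s) \neq 1\}. \]
\end{lemma}

\begin{proof}
Iterating Step~2(c) gives
\begin{equation}
\label{eq:average}
\pi(t) = \frac{q_t}{q_T}\,\pi(T) + \sum_{s=T+1}^t \frac{q_t\lambda_s}{q_s}\, \unit_{m(s)}.
\end{equation}
The weights are positive and non-random. They sum to 1, since all the vectors are probability vectors. For the first claim, take $T=0$. For the second, add up coordinates $2,\ldots,r$ and take expectations.
\end{proof}

\subsection{Main results}
\label{SS:main}

It remains to bound the chance of a wrong leader at a single iteration.

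\begin{lemma}
\label{lem:leader}
Let $h = \Delta^2/(16r)$. Then $\prob\{m(t) \neq 1\} \leq r e^{-hQ_t}$ for all $t \geq 1$.
\end{lemma}

\begin{proof}
Let $c = d_1 - \Delta/2$ and $u = \Delta/4$. Put $u_1 = -u$ and $u_i = u$ for $i \geq 2$, so that $u_i(d_i - c) \leq -2u^2$ for every $i$. Define
\[ W_i(t) = \exp\bigl\{ u_i N_i(t) \, [\dhat_i(t) - c] \bigr\}. \]
If every $W_i(t)$ is less than 1, then $\dhat_1(t) > c > \dhat_i(t)$ for all $i \geq 2$, and $m(t)=1$. Hence, by Markov's inequality,
\begin{equation}
\label{eq:detect}
\prob\{m(t) \neq 1\} \leq \prob\Bigl\{\sum_{i=1}^r W_i(t) \geq 1\Bigr\} \leq \sum_{i=1}^r \E\{W_i(t)\}.
\end{equation}
At iteration $t$, the quantity $W_i$ changes only if $a_i$ is played, and it is then multiplied by $e^{u_i[X(t)-c]}$. Since $|X(t)-c| \leq 1$, and $e^x \leq 1+x+x^2$ for $|x| \leq 1$,
\[ \E\bigl\{e^{u_i[X(t)-c]} \mid \A_{t-1},\, \alpha(t)=a_i\bigr\} \leq 1 + u_i(d_i-c) + u^2 \leq 1-u^2. \]
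Given $\A_{t-1}$, action $a_i$ is played with probability $\pi_i(t-1) \geq q_{t-1}/r$. Therefore
\begin{equation}
\label{eq:step}
\E\{W_i(t) \mid \A_{t-1}\} \leq \bigl[1 - u^2\pi_i(t-1)\bigr] W_i(t-1) \leq e^{-hq_{t-1}}\, W_i(t-1).
\end{equation}
Taking expectations and iterating down to $W_i(0)=1$ gives $\E\{W_i(t)\} \leq e^{-hQ_t}$. Now apply \eqref{eq:detect}.
\end{proof}

The following is Theorem~1 of \citet{mt2012}, with the endpoint $\theta = e^{-1}$ added.

\begin{theorem}
\label{thm:eps.opt}
Let $\lambda_t$ be given by \eqref{eq:lambda} with $e^{-1} \leq \theta < 1$. For all $\eps,\delta > 0$ there is a $T^\star$ such that
\[ \prob\{\pi_1(t) > 1-\eps\} > 1-\delta, \quad \forall \; t > T^\star. \]
\end{theorem}

\begin{proof}
As $Q_t$ is increasing, Lemmas~\ref{lem:average} and~\ref{lem:leader} give
\begin{equation}
\label{eq:main}
\E\{1-\pi_1(t)\} \leq \frac{q_t}{q_T} + r e^{-hQ_T}, \qquad 0 \leq T < t.
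\end{equation}
Here $q_t = \theta^{1 + 1/2 + \cdots + 1/t}$, and the exponent lies between $\ln t$ and $1+\ln t$. With $b = -\ln\theta \in (0,1]$, this means
\begin{equation}
\label{eq:q}
\theta\, t^{-b} \leq q_t \leq t^{-b}, \qquad t \geq 1,
\end{equation}
so $q_t \to 0$ and $Q_t \to \infty$. Letting $t \to \infty$ and then $T \to \infty$ in \eqref{eq:main} shows that $\E\{1-\pi_1(t)\} \to 0$. By Markov's inequality, $\prob\{\pi_1(t) \leq 1-\eps\} \leq \E\{1-\pi_1(t)\}/\eps < \delta$ for all large $t$.
\end{proof}

A closed-form value for $T^\star$ is given in Appendix~\ref{S:iterations}.

\section{Discussion}
\label{S:discuss}

\citet{mt2012} are right that control of the leader at each iteration does not imply control at all late iterations together. Lemma~\ref{lem:average} shows that $\eps$-optimality needs only the former: a wrong leader at iteration $s$ costs no more than its weight in the average \eqref{eq:average}.

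The proof used \eqref{eq:lambda} only through the two conditions
\[ q_t \to 0 \quad \text{and} \quad \sum_{t \geq 0} q_t = \infty, \]
and neither can be dropped. The first is needed because $1-\pi_1(t) \geq \pi_2(t) \geq q_t/r$. For the second, suppose that $\sum_t q_t < \infty$ and $0 < d_2 < d_1 < 1$. With positive probability, $\dhat_1(0)=0$, $\alpha(1) = a_2$, and $X(1)=1$. On this event $\dhat_2(t) > 0$ for all $t \geq 1$, so $m(t) \neq 1$ and $\pi_1(t) = q_t/r$ for as long as $a_1$ has not been played. The conditional probability that $a_1$ is never played is thus $\prod_{t \geq 1}(1-q_t/r) > 0$, and in that case $\pi_1(t) \to 0$. Since \eqref{eq:q} holds for all $\theta \in (0,1)$, Theorem~\ref{thm:eps.opt} fails for every $\theta < e^{-1}$.

The bound \eqref{eq:main} also applies to a fixed tuning parameter $\lambda_t \equiv \lambda$. In this case $q_t \to 0$ and $Q_t \to 1/\lambda$, so
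\[ \limsup_{t \to \infty} \E\{1-\pi_1(t)\} \leq r e^{-h/\lambda}. \]
Given $\eps,\delta \in (0,1)$, Markov's inequality then yields \eqref{eq:eps.opt} whenever $\lambda < h/\ln\{r/(\eps\delta)\}$, with no change to the algorithm. Here $T^\star$ depends on $\lambda$, as it must, because $\pi_1(t) \leq 1/r + \lambda t$.

\appendix

\section{A bound on the number of iterations}
\label{S:iterations}

Theorem~2 of \citet{mt2012} bounds $T^\star$ through the numerical solution of an equation involving the incomplete gamma function. Inequality \eqref{eq:step} gives a closed form, valid uniformly in time. For this supplement only, we quote the inequality of \citet{ville1939}: a nonnegative supermartingale $W$ satisfies $\prob\{\sup_{t \geq T} W(t) \geq 1\} \leq \E\{W(T)\}$ for each fixed $T$.

\begin{theorem}
\label{thm:iterations}
Let $\lambda_t$ be given by \eqref{eq:lambda} with $e^{-1} < \theta < 1$, and put $b = -\ln\theta$ and $h = \Delta^2/(16r)$. Given $\eps,\delta \in (0,1)$, choose an integer $T$ and define $T^\star$ by
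\[ T > \Bigl\{\frac{\ln(r/\delta)}{h\theta}\Bigr\}^{1/(1-b)}, \qquad T^\star = e\,T\,\eps^{-1/b}. \]
Then $\prob\{\pi_1(t) > 1-\eps \text{ for all } t > T^\star\} > 1-\delta$. In particular, $\pi_1(t) \to 1$ with probability~1.
\end{theorem}

\begin{proof}
By \eqref{eq:step}, $W = W_1 + \cdots + W_r$ is a nonnegative supermartingale. By \eqref{eq:q}, $Q_T \geq Tq_T \geq \theta T^{1-b}$, so $\E\{W(T)\} \leq re^{-hQ_T} < \delta$. Ville's inequality shows that, with probability greater than $1-\delta$, we have $W(s) < 1$, and hence $m(s)=1$, for all $s \geq T$. On that event, \eqref{eq:average} and \eqref{eq:q} give
\[ 1-\pi_1(t) \leq \frac{q_t}{q_T} \leq \frac{1}{\theta}\Bigl(\frac{T}{t}\Bigr)^b = \Bigl(\frac{eT}{t}\Bigr)^b < \eps, \quad \forall \; t > T^\star. \]
Since $\eps$ and $\delta$ are arbitrary, the last claim follows.
\end{proof}

\end{document}
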